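\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}[1]{\mathbb I\{#1\}}
\newcommand{\tld}[1]{\widetilde{#1}}
\newcommand{\HC}{(\mathcal H_{\mathcal C})}
\newcommand{\HPi}{(\mathcal H_{\Pi})}
\newcommand{\toD}{\xrightarrow{\mathcal D}}
\newcommand{\toP}{\xrightarrow{\mathbb P}}

\title{An elementary proof of the chi-square limit of the net survival log-rank test under dependent causes of death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Net survival measures the mortality due to a disease when causes of death are not recorded.
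Laverny, Grafféo and Giorgi extended the log-rank-type test for net survival to an arbitrary known dependence between causes, and derived its chi-square limit from the martingale central limit theorem.
We give a short and self-contained proof of this result that requires no martingale theory.
The statistic may be computed from contrasts that are centered with respect to the group probabilities.
For such contrasts the risk-set correction is negligible, and what remains is a sum of independent variables whose variance is a diagonal quadratic form.
The classical law of large numbers and central limit theorem then suffice.
\end{abstract}

\section{Introduction}

Cancer registries record when patients die, but rarely give a reliable account of why.
Relative survival analysis compensates for this with population life tables, and aims at the net survival, the survival function associated with the disease alone.
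One of its routine tasks is to decide whether several groups of patients share the same net survival.

We work in the model of Laverny, Grafféo and Giorgi~\cite{LGG}.
Patient $i$ has covariates $\bm X_i$ and three positive random times: $E_i$ for death from the disease, $P_i$ for death from other causes, and $C_i$ for censoring.
The vectors $(\bm X_i,E_i,P_i,C_i)$ are i.i.d.
With $O_i=E_i\wedge P_i$, the data consist of $\bm X_i$, $T_i=O_i\wedge C_i$ and $\Delta_i=\I{O_i\le C_i}$, for $i\le n$.
The time $C_i$ is independent of $(\bm X_i,E_i,P_i)$.
Given $\bm X_i$, the pair $(E_i,P_i)$ is absolutely continuous with a known survival copula $\mathcal C$, so that
\[
\HC:\quad \P(O_i\ge t\mid \bm X_i)=\mathcal C\bigl(S_E(t),S_{P_i}(t)\bigr).
\]
The survival function $S_{P_i}$ is read from a life table according to $\bm X_i$.
The net survival function $S_E$ does not depend on $\bm X_i$; when groups are compared, this is the null hypothesis.
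The case of independent causes is denoted by $\HPi$.

Under $\HPi$, the reference estimator is due to Pohar Perme, Stare and Estève~\cite{PSE}, and the associated log-rank-type test to Grafféo, Castell, Belot and Giorgi~\cite{GCBG}.
Under $\HC$, a parametric method appears in~\cite{ALF}, and both non-parametric tools are generalized in~\cite{LGG}.
The main limit theorem there, \cite[Proposition~2]{LGG}, states that the test statistic is asymptotically chi-square.
Its proof follows the standard scheme for several-sample tests \cite[Chapter~V]{ABGK}.
It establishes Doob--Meyer decompositions, finds the limit of a matrix of covariation processes, verifies a Lindeberg condition, invokes Rebolledo's theorem~\cite{Reb}, and finally computes the kernel of the limiting covariance matrix.

The proof given here dispenses with this apparatus.
Several of its ingredients are well known.
Approximating a log-rank score by an i.i.d.\ sum is the linearization of Lin and Wei~\cite{LW}; see \cite[Section~3]{YSY} for the two-sample form.
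Our Lemma~\ref{lem:weights}(ii) is an identity from~\cite{LGG}, and Lemma~\ref{lem:moments} contains the usual moment formulas for counting process integrals~\cite{ABGK}.
Both are proved below in a few lines.
Our contribution is to combine them with the weighted sum-to-zero constraint familiar from the analysis of variance.
Under that constraint the risk-set correction tends to zero, one scalar error term controls both the score and its estimated covariance, and the number of degrees of freedom is just the dimension of a hyperplane.
Section~\ref{sec:main} states the results and Section~\ref{sec:discussion} discusses their scope.

\section[Net survival under (HC)]{Net survival under $\HC$}\label{sec:main}

This section introduces the statistics and their properties, leading to Proposition~\ref{prop:test}.
Complete proofs are in Appendix~\ref{apx:proofs}.
A horizon $T<\infty$ is fixed throughout.
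All integrals are pathwise Lebesgue--Stieltjes integrals, over $[0,T]$ unless other limits are shown.

\subsection{Estimation of the excess hazard}

Write $f_E$, $\lambda_E=f_E/S_E$ and $\Lambda_E=-\ln S_E$ for the density, hazard rate and cumulative hazard of $E_i$.
The death and at-risk processes are
\[
N_i(t)=\Delta_i\I{T_i\le t},\qquad Y_i(t)=\I{T_i\ge t}.
\]
The weights of~\cite{LGG} are the following measurable functions of $(t,\bm X_i)$:
\begin{align*}
a_i(t)&=\P(P_i\ge t\mid E_i=t,\bm X_i),\\
b_i(t)\,dt&=\P(P_i\in dt\mid E_i\ge t,\bm X_i),\\
c_i(t)&=\P(P_i\ge t\mid E_i\ge t,\bm X_i).
\end{align*}
Their definition on $[0,T]$ presupposes $S_E(T)>0$.
We assume from now on that, for some $\epsilon>0$,
\begin{equation}\label{eq:eps}
a_i(t)>\epsilon\quad\text{and}\quad c_i(t)>0\qquad\text{for all }t\in[0,T].
\end{equation}
This is implied by the hypothesis of~\cite{LGG}, which also asks that $c_i(t)>\epsilon$.
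The weighted processes are
\[
d\tld N_i=\frac{dN_i}{a_i}-\frac{b_iY_i}{a_ic_i}\,dt,\qquad \tld Y_i=\frac{Y_i}{c_i},
\]
and their sums over $i\le n$ are denoted by $\tld N_\bullet$ and $\tld Y_\bullet$.
With $T^*=\max_{i\le n}T_i$, the excess hazard is estimated by
\[
\tld\Lambda_E(t)=\int_0^{t\wedge T^*}\frac{d\tld N_\bullet}{\tld Y_\bullet},
\]
which is the Pohar Perme estimator under $\HPi$.

Let $f_i$, $S_i$ and $\lambda_i=f_i/S_i$ be the density, survival function and hazard rate of $O_i$ given $\bm X_i$, and put $dM_i=dN_i-Y_i\lambda_i\,dt$.
The dependence between causes enters the argument only through the next lemma.

\begin{lemma}[Effect of the weights]\label{lem:weights}
On $[0,T]$, with $y(t)=S_E(t)\,\P(C_1\ge t)$:
\begin{enumerate}[(i)]
\item $\E(\tld Y_i(t)\mid\bm X_i)=y(t)$;
\item $d\tld N_i=\tld Y_i\,d\Lambda_E+dM_i/a_i$.
\end{enumerate}
\end{lemma}

\subsection{Variance estimation}

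In place of a filtration, we use an explicit description of the past.

\begin{definition}[Predictable process]
The data available just before time $t$ are
\[
D(t)=\bigl(\bm X_j,\;T_j\wedge t,\;N_j(t-)\bigr)_{j\le n}.
\]
A process $H$ is \emph{predictable} if $H(t)$ is a measurable function of $(t,D(t))$.
\end{definition}

The weights are predictable, and so is $Y_j(t)=\I{T_j\wedge t=t}$.
Measurable functions of predictable processes are predictable.

\begin{lemma}[Moment formulas]\label{lem:moments}
\leavevmode
\begin{enumerate}[(i)]
\item If $H\ge0$ is predictable, then $\E\int H\,dN_i=\E\int HY_i\lambda_i\,dt$.
\item If $H_1,\dots,H_n$ are bounded and predictable, then $\sum_i\int H_i\,dM_i$ has mean zero and variance $\E\sum_i\int H_i^2\,dN_i$.
\end{enumerate}
\end{lemma}

These two lemmas yield the variance formula of \cite[Proposition~1]{LGG}, in which we make explicit the stopping at $T^*$, when the risk set empties.
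It is not needed for the test.

\begin{proposition}[Error of $\tld\Lambda_E$]\label{prop:variance}
For $t\le T$, the difference $\tld\Lambda_E(t)-\Lambda_E(t\wedge T^*)$ has mean zero and variance
\[
\E\sum_{i=1}^n\int_0^{t\wedge T^*}\frac{dN_i}{a_i^2\,\tld Y_\bullet^2}.
\]
\end{proposition}

\subsection{Log-rank type test}

Patient $i$ now carries a label $\gamma_i$, a function of $\bm X_i$, in a finite set $G$ of at least two groups.
The null hypothesis $(H_0)$ is that all groups have the same net survival function $S_E$, as in the preceding subsections.
Let $\bm p$ be the vector of the probabilities $p_g=\P(\gamma_1=g)$.
As in the proof given in~\cite{LGG}, we exclude groups in which no death can be observed:
\begin{equation}\label{eq:nondeg}
\P\bigl(\gamma_1=g,\;N_1(T)=1\bigr)>0\qquad\text{for all }g\in G.
\end{equation}

Let $(\bm e_g)_{g\in G}$ be the canonical basis of $\mathbb R^G$ and $\bm 1$ the vector of ones.
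The weighted composition of the risk set is the probability vector
\[
\bm R(t)=\frac{\sum_i\bm e_{\gamma_i}\tld Y_i(t)}{\tld Y_\bullet(t)}.
\]
When nobody is at risk we set $\bm R(t)=\bm p$, which affects none of the integrals below.
In vector form, the score and covariance estimator of~\cite{LGG} at time $T$ are
\[
\bm Z=\sum_{i=1}^n\int(\bm e_{\gamma_i}-\bm R)\,d\tld N_i,\qquad
\bm\Gamma=\sum_{i=1}^n\int(\bm e_{\gamma_i}-\bm R)(\bm e_{\gamma_i}-\bm R)'\,\frac{dN_i}{a_i^2}.
\]
They satisfy $\bm 1'\bm Z=0$ and $\bm 1'\bm\Gamma=0$.
In particular $\bm\Gamma$ is singular, and the expression $\bm Z'\bm\Gamma^{-1}\bm Z$ has to be understood in the usual generalized sense.

\begin{definition}[Test statistic]
We set $\tld\chi(T)=\bm Z'\bm v$, where $\bm v$ is any solution of $\bm\Gamma\bm v=\bm Z$.
If there is no solution, $\tld\chi(T)$ may be given any value.
\end{definition}

By symmetry of $\bm\Gamma$, all solutions give the same value.
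When a solution exists, this value equals $\bm Z'\bm\Gamma^-\bm Z$ for every generalized inverse $\bm\Gamma^-$.
It is also the value obtained by deleting one group and inverting the remaining matrix, whenever that is possible.

\begin{proposition}[Chi-square limit; {\cite[Proposition~2]{LGG}}]\label{prop:test}
Under $(H_0)$, \eqref{eq:eps} and \eqref{eq:nondeg},
\[
\tld\chi(T)\toD\chi^2_{|G|-1}\qquad\text{as }n\to\infty.
\]
\end{proposition}

The idea is as follows.
Adding a multiple of $\bm 1$ to a vector $\bm u$ changes neither $\bm u'\bm Z$ nor $\bm u'\bm\Gamma\bm u$, so we are free to impose $\bm u'\bm p=0$.
By Lemma~\ref{lem:weights}(i), $\bm R(t)$ tends to $\bm p$, and therefore $\bm u'\bm R(t)$ tends to zero.
This is the only term that couples the patients.
Once $\bm u'\bm Z$ has been centered with Lemma~\ref{lem:weights}(ii), discarding it turns both expressions into i.i.d.\ sums.

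\section{Discussion}\label{sec:discussion}

The chi-square limit rests on two properties of the weights: they give every patient the same expected contribution to the risk set, and they center the weighted deaths at the common excess hazard.
Pointwise convergence of $\bm R$ is all that the proof uses.
It therefore needs no uniform law of large numbers, no regularity of the weights in time, and no assumption that $\P(C_1\ge T)>0$.
Two remarks at the end of Appendix~\ref{apx:proofs} show that it also covers fixed group sizes, and that a finite variance can replace the lower bound on $a_i$.

Our statement has the same two limitations as the original.
First, the censoring distribution is common to all patients; this is what makes the limit of $\bm R(t)$ constant in time.
Second, $\tld\chi(T)$ is computed with the true weights, which in general involve $S_E$.
The asymptotics of the version with estimated weights are left open in~\cite{LGG}, and we do not address them.

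\appendix
\section{Proofs and secondary statements}\label{apx:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Given $\bm X_i$, the tie $E_i=P_i$ has probability zero.
Splitting according to which of the two times comes first, the definitions of the weights give
\[
f_i=a_if_E+b_iS_E,\qquad S_i=c_iS_E.
\]
Hence $\E(Y_i(t)\mid\bm X_i)=S_i(t)\,\P(C_i\ge t)=c_i(t)y(t)$, which is (i).
Moreover $\lambda_i=(a_i\lambda_E+b_i)/c_i$, so that
\[
\frac{dM_i}{a_i}=\frac{dN_i}{a_i}-\frac{b_iY_i}{a_ic_i}\,dt-\frac{Y_i}{c_i}\lambda_E\,dt=d\tld N_i-\tld Y_i\,d\Lambda_E.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
(i) Both integrals involve only times $t\le T_i$, and at such times the $i$th entry of $D(t)$ is $(\bm X_i,t,0)$.
Substituting this value, we may assume that $H$ depends only on $t$, on $\bm X_i$ and on the other patients.
Conditionally on $\bm X_i$ and the other patients, $H$ is then deterministic, while $O_i$ has density $f_i=S_i\lambda_i$ and is independent of $C_i$.
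By Tonelli's theorem, both integrals have conditional expectation $\int H(t)\,\P(C_i\ge t)f_i(t)\,dt$.

(ii) Applying (i) to positive and negative parts gives
\begin{equation}\label{eq:centered}
\E\int K\,dM_i=0\quad\text{if $K$ is predictable and }\E\int|K|\,dN_i<\infty.
\end{equation}
Let $W(t)=\sum_i\int_0^tH_i\,dM_i$.
By \eqref{eq:centered}, $\E W(T)=0$.
By (i) with $H=1$, the total variation of each $M_i$ has mean at most $2$.
Thus $W$ has finite variation and $\sup_{t\le T}|W(t)|$ is integrable.
The process $W(t-)$ is predictable, because $D(t)$ determines $D(s)$ and every $N_j(s)$ for $s<t$.

Now write $W(T)^2=\iint dW(s)\,dW(t)$, and cut the square $[0,T]^2$ into two open triangles and the diagonal.
The diagonal contributes the sum of the squared jumps of $W$.
The $O_i$ are almost surely distinct, so
\[
W(T)^2=2\sum_i\int W(t-)H_i(t)\,dM_i(t)+\sum_i\int H_i^2\,dN_i.
\]
The first sum has mean zero by \eqref{eq:centered}, and the claim follows.
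\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
By Lemma~\ref{lem:weights}(ii), the difference equals $\sum_i\int H_i\,dM_i$, where $H_i=1/(a_i\tld Y_\bullet)$ on $[0,t\wedge T^*]$ and $H_i=0$ elsewhere.
We have $\tld Y_\bullet\ge1$ up to time $T^*$ and $\tld Y_\bullet=0$ afterwards.
So $H_i$ is predictable and bounded by $1/\epsilon$, and Lemma~\ref{lem:moments}(ii) applies.
\end{proof}

For the test, introduce
\[
w_g=\E\Bigl(\I{\gamma_1=g}\int\frac{dN_1}{a_1^2}\Bigr),\qquad \|\bm u\|_w^2=\sum_{g\in G}w_gu_g^2.
\]
By \eqref{eq:eps} and \eqref{eq:nondeg}, $0<w_g\le\epsilon^{-2}$, so $\|\cdot\|_w$ is a Euclidean norm on $\mathbb R^G$.

\begin{lemma}[Centered contrasts]\label{lem:contrasts}
Under the assumptions of Proposition~\ref{prop:test}, if $\bm u'\bm p=0$, then
\[
\frac{\bm u'\bm Z}{\sqrt n}\toD\mathcal N\bigl(0,\|\bm u\|_w^2\bigr)\qquad\text{and}\qquad\frac{\bm u'\bm\Gamma\bm u}{n}\toP\|\bm u\|_w^2.
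\]
\end{lemma}

\begin{proof}
The process $\rho=\bm u'\bm R$ is predictable and bounded by $\max_g|u_g|$.
Put
\[
Q_n=\frac1n\sum_i\int\rho^2\,\frac{dN_i}{a_i^2}.
\]

\emph{The error term.}
By exchangeability of the patients and Lemma~\ref{lem:moments}(i),
\[
\E Q_n=\E\int\rho^2\,\frac{Y_1\lambda_1}{a_1^2}\,dt.
\]
Fix $t$.
If $y(t)>0$, the strong law of large numbers and Lemma~\ref{lem:weights}(i) give $n^{-1}\sum_i\bm e_{\gamma_i}\tld Y_i(t)\to y(t)\bm p$, whence $\rho(t)\to\bm u'\bm p=0$ almost surely.
If $y(t)=0$, then almost surely nobody is at risk and $\rho(t)=0$.
The factor $Y_1\lambda_1/a_1^2$ does not depend on $n$, and its integral for $\P\otimes dt$ is $\sum_gw_g<\infty$.
By dominated convergence, $\E Q_n\to0$.

\emph{The score.}
The definition of $\bm R$ gives $\sum_i(u_{\gamma_i}-\rho)\tld Y_i=0$.
The terms in $d\Lambda_E$ from Lemma~\ref{lem:weights}(ii) therefore cancel, and
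\[
\frac{\bm u'\bm Z}{\sqrt n}=\frac1{\sqrt n}\sum_i\int\frac{u_{\gamma_i}}{a_i}\,dM_i-\frac1{\sqrt n}\sum_i\int\frac{\rho}{a_i}\,dM_i.
\]
By Lemma~\ref{lem:moments}(ii), the last term has second moment $\E Q_n\to0$.
The integrals in the first term are i.i.d., with mean zero and variance $\|\bm u\|_w^2$ by the same lemma.
The classical central limit theorem gives the first claim.

\emph{The covariance estimator.}
We have $\bm u'\bm\Gamma\bm u=\sum_i\int(u_{\gamma_i}-\rho)^2\,dN_i/a_i^2$, a weighted sum of squares over the observed deaths.
By the triangle inequality,
\[
\left|\Bigl(\frac{\bm u'\bm\Gamma\bm u}{n}\Bigr)^{1/2}-\Bigl(\frac1n\sum_iu_{\gamma_i}^2\int\frac{dN_i}{a_i^2}\Bigr)^{1/2}\right|\le Q_n^{1/2}\toP0.
\]
The average in the second parenthesis tends to $\|\bm u\|_w^2$ by the law of large numbers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Let the $|G|-1$ columns of a matrix $\bm B$ form a basis of the hyperplane $\{\bm u:\bm u'\bm p=0\}$, orthonormal for $\|\cdot\|_w$.
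Lemma~\ref{lem:contrasts} applies to every $\bm u=\bm B\bm x$, and $\|\bm B\bm x\|_w^2=\bm x'\bm x$.
By the Cramér--Wold device and by polarization, respectively,
\[
\bm z_n=\frac{\bm B'\bm Z}{\sqrt n}\toD\mathcal N(0,\bm I_{|G|-1}),\qquad
\bm A_n=\frac{\bm B'\bm\Gamma\bm B}{n}\toP\bm I_{|G|-1}.
\]
In particular, $\bm A_n$ is invertible with probability tending to one.
On that event, set $\bm v=\bm B(\bm B'\bm\Gamma\bm B)^{-1}\bm B'\bm Z$.
The vector $\bm\Gamma\bm v-\bm Z$ is annihilated by $\bm B'$ and by $\bm 1'$.
Since $\bm 1'\bm p=1$, the columns of $\bm B$ together with $\bm 1$ span $\mathbb R^G$, so $\bm\Gamma\bm v=\bm Z$.
Thus, with probability tending to one,
\[
\tld\chi(T)=\bm Z'\bm v=\bm z_n'\bm A_n^{-1}\bm z_n.
\]
By Slutsky's lemma, the right-hand side converges in distribution to $\chi^2_{|G|-1}$.
\end{proof}

The proof of the main result is complete.
We close with two variants.

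\begin{remark}[Fixed group sizes]
Suppose that the labels are deterministic, that the patients are independent and identically distributed within each group, and that the group sizes satisfy $n_g/n\to p_g>0$.
Let $i_g$ be the first patient of group $g$, and assume that $w_g=p_g\,\E\int dN_{i_g}/a_{i_g}^2$ is positive.
Lemmas~\ref{lem:weights} and~\ref{lem:moments} are unchanged.
In Lemma~\ref{lem:contrasts} we now have $\E Q_n=\sum_g(n_g/n)\,\E\int\rho^2\,dN_{i_g}/a_{i_g}^2$, and the two classical limit theorems are applied within each of the independent groups.
Proposition~\ref{prop:test} follows as before.
\end{remark}

\begin{remark}[Unbounded weights]
In Proposition~\ref{prop:test}, the bound $a_i>\epsilon$ may be replaced by $a_i>0$ and $\E\int dN_1/a_1^2<\infty$.
Indeed, it served only to make $w_g$ finite and to allow the use of Lemma~\ref{lem:moments}(ii), and that statement holds whenever $\sum_i\E\int H_i^2\,dN_i<\infty$.
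To see this, let $W_k=\sum_i\int H_i\I{|H_i|\le k}\,dM_i$.
The sequence $(W_k)$ is Cauchy in $L^2$ by the bounded case, and converges in $L^1$ to $\sum_i\int H_i\,dM_i$ by Lemma~\ref{lem:moments}(i).
Both moment formulas therefore pass to the limit.
\end{remark}

\end{document}
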